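\documentclass[12pt]{amsart}
\usepackage{times,amsfonts,amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\DD}{\mathbb D}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\bq}{\mathbf q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title[A threshold for conditional measures of Gaussian zeros]
{The threshold between tolerance and complete rigidity for the zeros of
Gaussian power series of unbounded variance in the disc}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the conditional measures for the zeros of $\sum c_na_nz^n$, where the $a_n$ are
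independent standard complex Gaussians, $c_n>0$, $\sum c_n^2=\infty$, and the radius of
convergence is $1$. If $\sum(c_{n+1}/c_n-1)^2<\infty$, they are given by an explicit
formula extending that of Bufetov for the Bergman process. Otherwise, the zeros outside
any compact set determine the zeros inside. We also construct a series with weakly
correlated Gaussian coefficients whose zeros outside a disc $|z|<r<1$ determine each zero
inside up to complex conjugation, and no further.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Formulation of the main result}

Peres and Vir\'ag \cite{PV} proved that the zeros of the power series with independent
standard complex Gaussian coefficients form the determinantal point process $\Prob_K$ on
the unit disc $\DD$ with the Bergman kernel $K(z,w)=\pi^{-1}(1-z\bar w)^{-2}$. Bufetov
\cite{Buf}, building on \cite{BQ}, showed that once the zeros outside a relatively compact
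open set are frozen, the remaining zeros form an explicit L-ensemble. In particular, any
number of zeros, in almost any position, remains possible. In this note we determine how
far the variances of the coefficients can be changed before such a description breaks
down.

Let $a_n$ be independent standard complex Gaussians, and let
\begin{equation}\label{series}
f(z)=\sum_{n=0}^\infty c_na_nz^n,
\end{equation}
where
\begin{equation}\label{standing}
c_n>0,\qquad \limsup_{n\to\infty}c_n^{1/n}=1,\qquad \sum_{n=0}^\infty c_n^2=\infty .
\end{equation}
No regularity of the sequence $c_n$ is assumed. The last condition says that
$\sigma(z)^2=\E|f(z)|^2$ tends to infinity at the unit circle $\TT$. For a holomorphic
function $F$ on $\DD$ we write $F_n$ for its Taylor coefficients and $Z(F)$ for its zeros,
counted with multiplicity. Let $\Prob$ be the law of $Z(f)$.

The first step is to recover $f$ from its zeros by a regularized Blaschke product. For
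the M\"obius-invariant zero processes this was done in \cite[Theorem 6]{PV}. Averaging
over a sparse sequence of circles makes that argument work in general.

\begin{proposition}\label{recon}
Assume \eqref{standing}. There exist radii $r_j\uparrow1$ such that, for every $q\in\DD$,
almost surely
\begin{equation}\label{product}
|f(q)|^2=e^{-\gamma}\lim_{J\to\infty}\prod_{j=J+1}^{2J}
\Biggl(\sigma(r_j)^2\prod_{x\in Z(f),\,|x|<r_j}
\biggl|\frac{r_j(q-x)}{r_j^2-\bar xq}\biggr|^2\Biggr)^{1/J},
\end{equation}
where $J$ runs through the powers of $2$ and $\gamma$ is Euler's constant.

Moreover, $f$ almost surely belongs to a Borel set $\mathscr G$ of nonzero holomorphic
functions, invariant under multiplication by unimodular constants, with the following
property. If $F,G\in\mathscr G$ and $Z(F)$, $Z(G)$ differ by finitely many points, then
$G/F$ is a rational function of modulus $1$ on $\TT$.
\end{proposition}

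Thus, for $\Prob$-almost every configuration $X$, there is exactly one $F_X\in\mathscr G$
with $Z(F_X)=X$ and $F_X(0)>0$. The map $X\mapsto F_X$ is Borel by the Lusin--Souslin
theorem.

Let $F_k^*(z)=\sum_{j=0}^k\overline{F_{k-j}}\,z^j$ be the reversed Taylor polynomials of
$F$. Introduce the kernels
\begin{align}
L_F(z,w)&=\frac{F(z)\overline{F(w)}}{\pi c_0^2(1-z\bar w)},\notag\\
V_F(z,w)&=\sum_{k=0}^\infty\Biggl(\Bigl(\frac1{c_k^2}-\frac1{c_{k+1}^2}\Bigr)
F_k^*(z)\overline{F_k^*(w)}+\frac{\log(c_k^2/c_{k+1}^2)}{1-z\bar w}\Biggr),\label{def-v}
\end{align}
the latter whenever the series converges. For a tuple $\bq=(q_1,\dots,q_m)$ of distinct
points, let $Q_\bq$ be the Cauchy matrix $[(1-q_j\bar q_k)^{-1}]_{j,k=1}^m$ and set
\begin{equation}\label{def-xi}
\Xi_m(\bq;F)=\det\bigl[L_F(q_j,q_k)\bigr]\cdot
\exp\tr\Bigl(Q_\bq^{-1}\bigl[V_F(q_j,q_k)\bigr]\Bigr).
\end{equation}

We keep the notation of \cite{Buf}. Given a Borel partition $\DD=B\sqcup C$, we write
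$\#_B(X)$ for the number of particles of $X$ in $B$, $\overline\Prob^C$ for the law of
$X\cap C$, and $\Prob(\,\cdot\,|C;Y)$ for the conditional law of $X\cap B$ given
$X\cap C=Y$. The Lebesgue measure is denoted by $dA$.

\begin{theorem}\label{main}
Assume \eqref{standing}, and let $\DD=B\sqcup C$ be a Borel partition with
$\E\#_B<\infty$.

\textup{(i)} Suppose that
\begin{equation}\label{threshold}
\sum_{n=0}^\infty\Bigl(\frac{c_{n+1}}{c_n}-1\Bigr)^2<\infty .
\end{equation}
Then, for $\overline\Prob^C$-almost every $Y$, the function $F_Y$ is defined, the series
$V_{F_Y}$ converges locally uniformly, and
\begin{equation}\label{main-formula}
\Prob(\,\cdot\,|C;Y)=\eta_{Y,0}\Biggl(1+\sum_{m=1}^\infty\frac1{m!}\,
\Xi_m(\bq;F_Y)\,dA(q_1)\cdots dA(q_m)\Biggr).
\end{equation}
Here the $m$-th term is a measure on $B^m$, and the normalizing constant $\eta_{Y,0}>0$ is
the mass of the empty configuration. In particular, the conditional measure is equivalent
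to the Poisson process on $B$ with intensity $dA$.

\textup{(ii)} Suppose that \eqref{threshold} fails. Then $\Prob(\,\cdot\,|C;Y)$ is a
delta-measure for $\overline\Prob^C$-almost every $Y$: the zeros in $C$ determine the
number and the positions of the zeros in $B$.
\end{theorem}

We call the process \emph{completely rigid} in the second case. Its tail
$\sigma$-algebra is then, modulo null sets, the whole Borel $\sigma$-algebra, whereas that
of $\Prob_K$ is trivial \cite{BQS}.

For $c_n\equiv1$ we have $V_F=0$, and \eqref{main-formula} is the L-ensemble of
\cite{Buf}; the Palm density $\overline\Psi_q(Y)$ of that paper is $(1-|q|^2)|F_Y(q)|^2$.
(Our normalization agrees with \cite[Proposition 1.3]{Buf}. In formula (7) there,
$\overline\Psi_q$ should be read as $((1-|q|^2)\overline\Psi_q)^{1/2}$.) One should not
expect a determinantal process in general: changing $c_0$ alone can destroy the Hermitian
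determinantal property \cite[Section 4.3]{Abreu}.

Part (i) covers all the M\"obius-invariant processes, $c_n^2=\binom{n+L-1}{n}$ with $L>0$.
For $c_n=\exp(n^\alpha)$ with $0<\alpha<1$, complete rigidity holds precisely when
$\alpha\ge1/2$. It also holds for every nonconstant periodic sequence $c_n>0$.

We do not treat the case $\sum c_n^2<\infty$, in which (ii) can fail. Indeed, if
$\sum c_n<\infty$, then with positive probability $f$ has no zeros, and with positive
probability it has a single zero, lying in $|z|<1/2$. To see this, take $a_0$,
respectively $a_1$, large.

Insertion and deletion tolerance of $\Prob_K$ is due to Holroyd and Soo \cite{HS}. For
Gaussian entire functions, Ghosh and Peres \cite{GP} and Ghosh and Krishnapur \cite{GK}
found a hierarchy of intermediate behaviours, in which the outside zeros determine exactly
a finite number of moments of the inside ones. Kiro and Nishry \cite{KN} gave completely
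rigid entire examples. By Theorem \ref{main}, there are no intermediate levels under
\eqref{standing}.

Condition \eqref{threshold} is Kakutani's condition \cite{Kak} for the laws of
$(c_na_n)$ and $(c_{n+1}a_n)$ to be equivalent. Kakutani's theorem does not give (ii),
for which uncountably many modifications of the configuration must be excluded at once.

\subsection{Small perturbations of the point process $\Prob_K$}

Identify the Hardy space $H^2$ with $\ell^2$. Given a bounded, positive and invertible
operator $\Sigma$ on $H^2$, consider the centred circular complex Gaussian series
\begin{equation}\label{sigma-model}
f(z)=\sum_{n=0}^\infty f_nz^n,\qquad \E f_n\overline{f_m}=\Sigma_{nm}.
\end{equation}
We again write $\sigma(z)^2=\E|f(z)|^2$ and let $\Prob$ be the law of $Z(f)$. Let $\rho_m$
be its correlation functions with respect to $dA$.

\begin{proposition}\label{close}
Let $\|\Sigma-1\|\le\eps<1$ and $\theta=(1+\eps)/(1-\eps)$. For all $m$ and all distinct
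$z_1,\dots,z_m\in\DD$ we have
\begin{equation}\label{comparison}
\theta^{-2m}\det[K(z_j,z_k)]\le\rho_m(z_1,\dots,z_m)\le\theta^{2m}\det[K(z_j,z_k)].
\end{equation}
There is an absolute constant $\eps_0\in(0,1)$ such that, if $\eps\le\eps_0$, then every
bounded, compactly supported, real Borel function $\varphi$ on $\DD$ satisfies
\begin{equation}\label{variance}
\Var\sum_{x\in Z(f)}\varphi(x)\ge\frac15\int_\DD\varphi^2\rho_1\,dA .
\end{equation}
\end{proposition}

Together with Theorem \ref{main}(ii), this gives the following example.

\begin{corollary}\label{example}
Let $0<\eps\le\eps_0$ and $c_n^2=1+\eps(-1)^n/\sqrt{n+1}$. Then the zeros of
\eqref{series} satisfy \eqref{comparison} and \eqref{variance}, and are completely rigid.
\end{corollary}

The proofs of rigidity in \cite{GP,GK,KN} use linear statistics of small variance. They
cannot apply here, since every linear statistic has at least one fifth of its Poisson
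variance. For other models in which rigidity does not come from small variance, see Peres
and Sly \cite{PS} and Klatt and Last \cite{KL}.

The dichotomy of Theorem \ref{main} depends on the independence of the coefficients.
Arbitrarily weak correlations can produce conditional measures of a third kind, with
finitely many atoms.

\begin{theorem}\label{flip}
Let $0<\eps<1$, and in \eqref{sigma-model} take
\[
\Sigma_{nm}=\one_{n=m}+\eps\sum_{l=1}^\infty2^{-l}\,\one_{n+m=8^l},
\]
so that $\|\Sigma-1\|\le\eps$. Let $B$ be a relatively compact Borel subset of $\DD$,
symmetric about the real axis, and let $C=\DD\setminus B$. For
$\overline\Prob^C$-almost every $Y$ there exist $m\ge0$ and distinct points
$q_1,\dots,q_m\in B$ in the upper half-plane such that $\Prob(\,\cdot\,|C;Y)$ is
concentrated on the $2^m$ configurations obtained by choosing one point from each pair
$\{q_j,\bar q_j\}$. Each of these configurations has positive mass.
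\end{theorem}

\subsection{Palm measures of the zero set}

The space of holomorphic functions carries the topology of locally uniform convergence.
We put $c_n=F_n=0$ for $n<0$. We also put
\[
b_q(z)=\frac{z-q}{1-\bar qz},\qquad b_\bq=b_{q_1}\cdots b_{q_m},
\]
and we let $T_b$ be the isometry of $H^2$ given by multiplication by a finite Blaschke
product $b$.

In both \eqref{series} and \eqref{sigma-model} we may write $f=sa+h$, where $s>0$ is a
constant and $a$ is a standard complex Gaussian independent of the random function $h$.
For \eqref{series} we always take $s=c_0$ and $h=f-f(0)$. For \eqref{sigma-model} any $s$
with $s^2\le\Sigma$ will do. Since $h$ has countably many critical values, the zeros of
$f$ are almost surely simple. Define a finite measure $\nu^q$ by
\begin{equation}\label{def-nu}
\int\Phi\,d\nu^q=\frac1{\pi s^2}\,\E\Bigl[e^{-|h(q)|^2/s^2}\,\Phi\bigl(h-h(q)\bigr)\Bigr].
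\end{equation}
By Bayes' formula, $\nu^q$ is $(\pi\sigma(q)^2)^{-1}$ times the Gaussian law of $f$
conditioned on $f(q)=0$. Fixing $h$ and making the change of variables $sa=-h(q)$, we
obtain the Kac--Rice formula
\begin{equation}\label{kac-rice}
\E\sum_{q\in Z(f)}\Phi(q,f)=\int_\DD\int|F'(q)|^2\,\Phi(q,F)\,d\nu^q(F)\,dA(q)
\end{equation}
for all Borel $\Phi\ge0$. Thus the measure $|F'(q)|^2d\nu^q(F)$ has total mass
$\rho_1(q)$. Its normalized image under $F\mapsto Z(F/b_q)$ is the reduced Palm measure
$\Prob^q$.

\subsection{Finite Blaschke products and conditional measures}

By Proposition \ref{recon}, changing finitely many zeros amounts to multiplying the
function by a quotient of finite Blaschke products. The next two propositions describe
the effect of such a multiplication on either side of the threshold.

\begin{proposition}\label{rigid}
Assume \eqref{standing}, and suppose that \eqref{threshold} fails. Then $f$ almost surely
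belongs to a Borel set $\mathscr A$, invariant under multiplication by unimodular
constants, with the following property. If $F,G\in\mathscr A$ and $G=bF$, where $b$ is
rational and $|b|=1$ on $\TT$, then $b$ is constant.
\end{proposition}

\begin{proposition}\label{campbell}
Assume \eqref{standing} and \eqref{threshold}. Then $V_f$ almost surely converges locally
uniformly on $\DD^2$. For every $m\ge1$ and every Borel $\Phi\ge0$ we have
\begin{equation}\label{campbell-formula}
\E\sum_{\bq}\Phi(\bq,f/b_\bq)=\int_{\DD^m}\E\bigl[\Xi_m(\bq;f)\,\Phi(\bq,f)\bigr]\,dA^m(\bq),
\end{equation}
where the sum is over ordered $m$-tuples of distinct zeros of $f$.
\end{proposition}

Let us deduce Theorem \ref{main}. Suppose that \eqref{threshold} fails. The
configurations $X$ with $F_X\in\mathscr A$ and $\#_B(X)<\infty$ form a Borel set of full
measure. By Propositions \ref{recon} and \ref{rigid}, the map $X\mapsto X\cap C$ is
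injective on this set. This gives (ii).

Suppose now that \eqref{threshold} holds, and let $\phi\ge0$ be a Borel function of a pair
of configurations. Apply \eqref{campbell-formula} to
\[
\Phi(\bq,F)=\one_{\bq\in B^m}\,\one_{\#_B(Z(F))=0}\;\phi\bigl(\{q_1,\dots,q_m\},Z(F)\bigr),
\]
divide by $m!$ and sum over $m$. With $\Xi_0=1$, we find that
$\int\phi(X\cap B,X\cap C)\,d\Prob(X)$ equals
\[
\int_{\#_B(Y)=0}\;\sum_{m=0}^\infty\frac1{m!}\int_{B^m}
\phi\bigl(\{q_1,\dots,q_m\},Y\bigr)\,\Xi_m(\bq;F_Y)\,dA^m(\bq)\,d\Prob(Y).
\]
In particular, $\overline\Prob^C$ is absolutely continuous with respect to $\Prob$, so
$F_Y$ and $V_{F_Y}$ are defined $\overline\Prob^C$-almost surely. The same identity gives
\eqref{main-formula}. Finally, $\Xi_m(\bq;F_Y)>0$ for distinct $q_j\in B$, because $F_Y$
has no zeros in $B$. This gives (i).

The rest of the note contains the proofs of the four propositions and of
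Theorem~\ref{flip}.

\section{Proof of Proposition \ref{recon}}\label{sec-recon}

We construct $\mathscr G$ for both \eqref{series} and \eqref{sigma-model}. In either case,
for each $r<1$,
\begin{equation}\label{decor}
\sup_{|z|\le r}\frac{|\E f(w)\overline{f(z)}|}{\sigma(w)\sigma(z)}\longrightarrow0
\qquad\text{as }|w|\to1 .
\end{equation}
For \eqref{series}, the numerator is at most $\sum c_n^2r^n$, while
$\sigma(w)\to\infty$. For \eqref{sigma-model}, the functions
$w\mapsto\E f(w)\overline{f(z)}$, $|z|\le r$, form a compact subset of $H^2$. They are
therefore uniformly $o((1-|w|^2)^{-1/2})$, while $\sigma(w)$ is comparable to
$(1-|w|^2)^{-1/2}$.

Choose $r_j\uparrow1$ so that the supremum in \eqref{decor} is at most $2^{-j}$ for
$r=r_{j-1}$ and $|w|=r_j$. For $|q|<r_j$, let $\omega_{j,q}$ be the harmonic measure of the
disc $|z|<r_j$ at $q$, and set
\[
U_j(F,q)=\int\Bigl(\log\frac{|F|^2}{\sigma^2}+\gamma\Bigr)\,d\omega_{j,q}.
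\]
Jointly Gaussian standard complex variables $\xi,\xi'$ with correlation $\varrho$ satisfy
\[
\E\log|\xi|^2=-\gamma,\qquad
\operatorname{Cov}\bigl(\log|\xi|^2,\log|\xi'|^2\bigr)=\sum_{n\ge1}\frac{|\varrho|^{2n}}{n^2};
\]
see \cite[Section 3.5]{HKPV}. Hence the average $J^{-1}\sum_{j=J+1}^{2J}U_j(f,q)$ has
second moment at most $\frac{\pi^2}6(J^{-1}+4^{-J})$. It therefore tends to zero almost
surely along the powers of $2$. For the series \eqref{series}, this is \eqref{product}, by
the Poisson--Jensen formula.

Let $\mathscr G$ consist of those $F\not\equiv0$ for which these averages tend to zero for
all $q$ in a fixed countable dense subset of $\DD$. Suppose that $F,G\in\mathscr G$ have
the same zeros up to finitely many. Then $G/F=be^v$, where $b$ is a quotient of finite
Blaschke products and $v$ is holomorphic in $\DD$. Since $|b(z)|\to1$ as $|z|\to1$, we have
\[
U_j(G,q)-U_j(F,q)\longrightarrow2\operatorname{Re}v(q).
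\]
So $\operatorname{Re}v$ vanishes on a dense set, and $e^v$ is a unimodular constant. \qed

\section{Proof of Proposition \ref{rigid}}

The idea is that multiplication by $b$ averages neighbouring coefficients, and that this
is visible in quadratic statistics if the variances fluctuate enough. For periodic
variances, the possibility of identifying a linear filter from second-order statistics is
known in signal processing \cite{SG}.

\subsection{A quadratic identity}

Let $G=bF$, where $F,G$ are holomorphic in $\DD$, $b$ is rational, and $|b|=1$ on $\TT$.
In an annulus around $\TT$ we have $b=\sum_{j\in\ZZ}\beta_jz^j$ and
$1/b=\sum_{j\in\ZZ}\bar\beta_jz^{-j}$, with exponentially decaying $\beta_j$. Comparing
Laurent coefficients on a circle slightly smaller than $\TT$ gives
$G_n=\sum_j\beta_jF_{n-j}$ and $F_m=\sum_j\bar\beta_jG_{m+j}$. Computing
$G_n\overline{F_m}$ in two ways, we obtain
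\begin{equation}\label{two-ways}
\sum_{j\in\ZZ}\beta_j\,F_{n-j}\overline{F_m}=\sum_{j\in\ZZ}\beta_j\,G_n\overline{G_{m+j}},
\qquad n,m\in\ZZ .
\end{equation}
Each side involves only one of the two functions and is linear in $b$. This is why
countably many tests will suffice to exclude all $b$.

\subsection{The group of approximate periods}

For $\kappa>0$ set
\[
I_\kappa=\bigl\{n\ge0:\ c_m\le c_ne^{\kappa|m-n|}\text{ for all }m\bigr\}.
\]
For $i,k\in\ZZ$ and $n\in I_\kappa$, put
\[
w_n(i,k)=\frac{c_{n+i}^2-c_{n+i+k}^2}{c_n^2}.
\]
Let $\Lambda_\kappa$ be the set of those $k\in\ZZ$ for which
$\sum_{n\in I_\kappa}w_n(i,k)^2<\infty$ for every $i\in\ZZ$. It is a subgroup of $\ZZ$,
because
\[
w_n(i,k+k')=w_n(i,k)+w_n(i+k,k'),\qquad w_n(i,-k)=-w_n(i-k,k).
\]

\begin{lemma}\label{proper}
If \eqref{threshold} fails, then $\Lambda_\kappa\ne\ZZ$ for every $\kappa>0$.
\end{lemma}

\begin{proof}
Suppose that $1\in\Lambda_\kappa$. Taking $i=0$ and $i=-1$, we get
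\begin{equation}\label{on-i}
\sum_{n\in I_\kappa}\bigl(c_{n\pm1}^2/c_n^2-1\bigr)^2<\infty
\end{equation}
for both signs. It is enough to show that $I_\kappa$ contains all large integers, since
\eqref{threshold} then follows from \eqref{on-i}.

Let $m\ge0$, $m\notin I_\kappa$. By \eqref{standing}, the function
$l\mapsto c_le^{-\kappa|l-m|}$ tends to zero, so it attains its maximum at some $n=n(m)$:
\begin{equation}\label{maximizer}
c_le^{-\kappa|l-m|}\le c_ne^{-\kappa|n-m|}\qquad\text{for all }l.
\end{equation}
By the triangle inequality $n\in I_\kappa$; in particular $n\ne m$. Taking for $l$ the
neighbour of $n$ on the side of $m$, we get $c_l\le e^{-\kappa}c_n$. By \eqref{on-i}, only
finitely many $n\in I_\kappa$ have such a neighbour.

If there were infinitely many $m\notin I_\kappa$, a single $n$ would therefore satisfy
\eqref{maximizer} for arbitrarily large $m$. This gives
$c_le^{\kappa l}\le c_ne^{\kappa n}$ for all $l$, which contradicts
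$\limsup c_l^{1/l}=1$.
\end{proof}

\subsection{The set $\mathscr A$}

Fix $\kappa\in\{1,\frac12,\frac13,\dots\}$ and $k\notin\Lambda_\kappa$. Choose $i$ such
that the numbers $w_n=w_n(i,k)$ satisfy
\[
W_N=\sum_{n\in I_\kappa,\,n\le N}w_n^2\longrightarrow\infty .
\]
For large $N$ and $u,v\in\ZZ$, set
\[
A_N(F;u,v)=\frac1{W_N}\sum_{n\in I_\kappa,\,n\le N}\frac{w_n}{c_n^2}
\Bigl(F_{n+u}\overline{F_{n+v}}-\one_{u=v}\,c_{n+u}^2\Bigr).
\]
For fixed $u,v$, the variables $a_{n+u}\overline{a_{n+v}}-\one_{u=v}$ with
$n+u,n+v\ge0$ are orthonormal. By the definition of $I_\kappa$,
\[
\E|A_N(f;u,v)|^2\le e^{2\kappa(|u|+|v|)}\,W_N^{-1}.
\]
Choose $N_l$ with $W_{N_l}\ge l^4$. Then the condition
\begin{equation}\label{test}
\lim_{l\to\infty}\sum_{u,v\in\ZZ}e^{-2\kappa(|u|+|v|)}\,|A_{N_l}(F;u,v)|=0
\end{equation}
holds almost surely for $F=f$, because the expectation of the sum is $O(l^{-2})$.

Next, let $d\ge2$. Almost surely $f$ does not vanish on a whole orbit
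$\{e^{2\pi\sqrt{-1}j/d}q:0\le j<d\}$, for any $q\in\DD$. Indeed, such a $q$ would be a
common zero of the two independent series
\[
\sum_{n\equiv0\ (\mathrm{mod}\ d)}c_na_nz^n,\qquad
\sum_{n\equiv1\ (\mathrm{mod}\ d)}c_na_nz^n .
\]
The second has countably many zeros, and the first is almost surely nonzero at any given
point.

Let $\mathscr A$ consist of the functions that satisfy \eqref{test} for each of the
countably many pairs $(\kappa,k)$ and vanish on no such orbit, for any $d\ge2$.

\subsection{Conclusion of the proof of Proposition \ref{rigid}}

Let $F,G\in\mathscr A$ and $G=bF$. Choose $\kappa$ from our sequence so that
$\beta_j=O(e^{-2\kappa|j|})$. Let $k\notin\Lambda_\kappa$, with $i$ and $w_n$ as above.
Write \eqref{two-ways} with $(n+i+k,\,n+i)$ in place of $(n,m)$, multiply by
$w_n/(c_n^2W_N)$, and sum over $n\in I_\kappa$, $n\le N$. On each side the two indices
coincide only for $j=k$. Therefore
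\begin{multline*}
\sum_j\beta_jA_N(G;i+k,i+j)-\sum_j\beta_jA_N(F;i+k-j,i)\\
=\frac{\beta_k}{W_N}\sum_{n\in I_\kappa,\,n\le N}w_n\,
\frac{c_{n+i}^2-c_{n+i+k}^2}{c_n^2}=\beta_k .
\end{multline*}
By \eqref{test}, the left-hand side tends to zero along $N=N_l$. Hence $\beta_k=0$ for all
$k\notin\Lambda_\kappa$.

By Lemma \ref{proper}, $\Lambda_\kappa\subset d\ZZ$ for some $d\ge2$. So $b$ is invariant
under the rotation by $2\pi/d$. A zero of $b$ in $\DD$ would give a whole orbit of zeros
of $G$, and a pole would give a whole orbit of zeros of $F$. Thus $b$ has neither zeros
nor poles in $\DD$. Since $|b|=1$ on $\TT$, it is constant. \qed

\section{Proof of Proposition \ref{campbell}}

Set $\delta_k=1-c_k^2/c_{k+1}^2$. Then $\delta_k<1$, and $\sum\delta_k^2<\infty$ by
\eqref{threshold}. We approximate $f$ by
\[
f^{(N)}(z)=\sum_{n=0}^\infty c_{\min(n,N)}\,a_nz^n ,
\]
which almost surely converges to $f$ locally uniformly.

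\subsection{Multiplication by a finite Blaschke product}

Below, $\|\cdot\|$ is the norm of $H^2$. Put
\[
E_N(F)=\sum_{n<N}\bigl(c_n^{-2}-c_N^{-2}\bigr)|F_n|^2
=\sum_{k<N}\frac{\delta_k}{c_k^2}\,\|F_k^*\|^2 ,
\]
and, for a tuple $\bq$ of $m$ distinct points,
\begin{equation}\label{def-d}
D_\bq^N(F)=c_N^{-2m}\exp\bigl(E_N(F)-E_N(b_\bq F)\bigr).
\end{equation}
Let $b=b_\bq$. Comparing coefficients shows that $(bF)_k^*=T_b^*F_k^*$. The operator
$1-T_bT_b^*$ is the orthogonal projection onto the span of the Szeg\H o kernels at
$q_1,\dots,q_m$. Hence
\[
\|F_k^*\|^2-\|(bF)_k^*\|^2=
\tr\Bigl(Q_\bq^{-1}\bigl[F_k^*(q_i)\overline{F_k^*(q_j)}\bigr]_{i,j=1}^m\Bigr).
\]
Let $V_F^N$ be the sum of the terms with $k<N$ in \eqref{def-v}. The logarithmic terms
telescope, and we obtain
\begin{equation}\label{d-v}
D_\bq^N(F)=c_0^{-2m}\exp\tr\Bigl(Q_\bq^{-1}\bigl[V_F^N(q_i,q_j)\bigr]\Bigr).
\end{equation}

\subsection{Convergence of the series $V_f$}

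Fix $\kappa>0$, and let $M$ denote constants depending only on $\kappa$ and the sequence
$(c_n)$. Since $c_{k+1}/c_k\to1$,
\begin{equation}\label{slow}
c_{k-i}/c_k\le Me^{\kappa i},\qquad k,i\ge0 .
\end{equation}
Put $\delta_{-1}=1$ and $\delta_k=0$ for $k<-1$. Then
$c_k^2-c_{k-i}^2=\sum_{l=0}^{i-1}c_{k-l}^2\,\delta_{k-l-1}$. So the sequence
$(c_{k-i}^2/c_k^2-1)_{k\ge0}$ has $\ell^2$-norm at most $Me^{3\kappa i}$.

The coefficient of $z^i\bar w^j$ in $V_f^N(z,w)$ is
\begin{multline*}
\sum_{k<N}\delta_k\frac{c_{k-i}c_{k-j}}{c_k^2}
\bigl(\overline{a_{k-i}}\,a_{k-j}-\one_{i=j}\bigr)\\
+\one_{i=j}\sum_{k<N}\biggl(\delta_k\Bigl(\frac{c_{k-i}^2}{c_k^2}-1\Bigr)
+\delta_k+\log(1-\delta_k)\biggr).
\end{multline*}
The first sum is an $L_2$-bounded martingale in $N$, so it converges almost surely. By
Doob's inequality and \eqref{slow}, the supremum of its modulus has expectation at most
$Me^{\kappa(i+j)}$. The second sum is deterministic. By the Cauchy--Schwarz inequality it
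converges absolutely and is bounded by $Me^{3\kappa i}$.

As $\kappa$ is arbitrary, dominated convergence shows that $V_f^N$ almost surely converges
locally uniformly on $\DD^2$. The same bounds show that $\E V_f^N(q,q)$ is bounded in $N$
for each $q$.

For any $F$, put $D_\bq(F)=\limsup_ND_\bq^N(F)$. By \eqref{d-v}, almost surely $D_\bq(f)$
is a finite positive limit for all $\bq$ simultaneously.

\subsection{Uniform integrability}

\begin{lemma}\label{ui}
For each $q\in\DD$ we have $D_q^N(f)\to D_q(f)$ in $L_1$.
\end{lemma}

\begin{proof}
Use the coordinates $x_n=F_n/c_n$. By \eqref{slow}, the formula
\[
(Ux)_k=\sqrt{1-|q|^2}\,\sum_{j=0}^k\bar q^{\,j}\,\frac{c_{k-j}}{c_k}\,x_{k-j}
\]
defines a bounded operator on $\ell^2$. The computation leading to \eqref{d-v} gives
\[
E_N(F)-E_N(b_qF)=\langle H_Nx,x\rangle,\qquad
H_N=U^*\operatorname{diag}(\delta_k\one_{k<N})\,U .
\]
The operators $H_N$ converge in the Hilbert--Schmidt norm to a self-adjoint operator $H$.

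If $F$ is a polynomial of degree less than $N$, then $\|b_qF\|=\|F\|$ gives
\[
\|x\|^2-\langle H_Nx,x\rangle=\sum_{n\ge0}c_{\min(n,N)}^{-2}\,|(b_qF)_n|^2 .
\]
Let $N\to\infty$, and then approximate an arbitrary $x\in\ell^2$ by its truncations.
Fatou's lemma yields
\[
\|x\|^2-\langle Hx,x\rangle\ge\sum_{n\ge0}c_n^{-2}\,|(b_qF)_n|^2>0,\qquad x\ne0 .
\]
As $H$ is compact, the top of its spectrum is less than $1$. So there are $p>1$ and
$\lambda<1$ with $pH_N\le\lambda$ for all large $N$. For these $N$, with
$\mathbf a=(a_n)$,
\[
\E\exp\bigl(p\langle H_N\mathbf a,\mathbf a\rangle-p\tr H_N\bigr)
=\frac{e^{-p\tr H_N}}{\det(1-pH_N)}\le\exp\bigl(M'\|H_N\|_{HS}^2\bigr),
\]
where $M'$ depends only on $p$ and $\lambda$.

The difference between $\log D_q^N(f)$ and
$\langle H_N\mathbf a,\mathbf a\rangle-\tr H_N$ is the number
\[
\E\log D_q^N(f)=-\log c_0^2+(1-|q|^2)\,\E V_f^N(q,q),
\]
which is bounded in $N$. Hence $D_q^N(f)$ is bounded in $L_p$ for large $N$, and its
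almost sure convergence implies the lemma.
\end{proof}

\subsection{Conclusion of the proof of Proposition \ref{campbell}}

Let $g=c_N\sum a_nz^n$. By \cite[Proposition 12]{PV}, the law of $g$ conditioned on
$g(q)=0$ is the law of $b_qg$. So the measure \eqref{def-nu} for $g$ is
$(1-|q|^2)/(\pi c_N^2)$ times the law of $b_qg$.

The law of $f^{(N)}$ has density $e^{-E_N}\prod_{n<N}(c_N/c_n)^2$ with respect to the law
of $g$. By \eqref{def-nu}, the same density relates the corresponding measures $\nu^q$.
Let $\nu_N^q$ be the one for $f^{(N)}$. Using \eqref{def-d}, we get
\[
\int\Phi\,d\nu_N^q=\frac{1-|q|^2}\pi\,\E\bigl[D_q^N(f^{(N)})\,\Phi(b_qf^{(N)})\bigr].
\]
Here $D_q^N(f^{(N)})=D_q^N(f)$, because $D_q^N$ depends only on the first $N$
coefficients. Let $\Phi$ be bounded and continuous, and let $N\to\infty$. Using
\eqref{def-nu} on the left and Lemma \ref{ui} on the right, we find
\[
\int\Phi\,d\nu^q=\frac{1-|q|^2}\pi\,\E\bigl[D_q(f)\,\Phi(b_qf)\bigr].
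\]
This equality of finite measures extends to all Borel $\Phi\ge0$. Since
$(b_qF)'(q)=F(q)/(1-|q|^2)$, formula \eqref{kac-rice} becomes
\[
\E\sum_{q\in Z(f)}\Phi(q,f/b_q)=\int_\DD\E\bigl[\chi(q,f)\,\Phi(q,f)\bigr]\,dA(q),
\qquad \chi(q,F)=\frac{|F(q)|^2D_q(F)}{\pi(1-|q|^2)}.
\]

Applying this identity $m$ times gives \eqref{campbell-formula} with the weight
\[
\prod_{j=1}^m\chi\bigl(q_j,\,b_{q_1}\cdots b_{q_{j-1}}f\bigr)
\]
in place of $\Xi_m(\bq;f)$. By \eqref{def-d},
\[
D_{q_j}^N(b_{q_1}\cdots b_{q_{j-1}}f)=D^N_{(q_1,\dots,q_j)}(f)\big/D^N_{(q_1,\dots,q_{j-1})}(f),
\]
and this relation passes to the limit. The weight therefore equals
\[
\frac{D_\bq(f)}{\pi^m}\prod_{j=1}^m\frac{|f(q_j)|^2}{1-|q_j|^2}\prod_{i<j}|b_{q_i}(q_j)|^2
=\frac{D_\bq(f)}{\pi^m}\,\det Q_\bq\,\prod_{j=1}^m|f(q_j)|^2,
\]
where, as in \cite{Buf}, we have used Cauchy's determinant. By \eqref{d-v} and
\eqref{def-xi}, this is $\Xi_m(\bq;f)$. \qed

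\section{Proof of Proposition \ref{close}}

\subsection{Correlation functions}

Let $p$ be the density of the Gaussian vector
\[
\bigl(f(z_1),\dots,f(z_m),f'(z_1),\dots,f'(z_m)\bigr).
\]
Hammersley's formula \cite[Proposition 8]{PV} reads
\begin{equation}\label{hammersley}
\rho_m(z_1,\dots,z_m)=\int_{\mathbb C^m}|y_1\cdots y_m|^2\,p(0,y)\,dA^m(y).
\end{equation}
Let $p_\pm$ be the same density for $\Sigma=1\pm\eps$. The covariance matrix of $p$ lies
between those of $p_-$ and $p_+$, so $\theta^{-2m}p_-\le p\le\theta^{2m}p_+$. Multiplying
a function by a constant does not change its zeros, so both $p_+$ and $p_-$ give
$\det[K(z_j,z_k)]$ in \eqref{hammersley}. This proves \eqref{comparison}.

\subsection{The truncated pair correlation}

Assume $\eps\le1/2$, and let $M$ denote absolute constants. Put $d\mu=K(z,z)\,dA$ and
\[
\tau(z,w)=\frac{\rho_2(z,w)-\rho_1(z)\rho_1(w)}{K(z,z)K(w,w)},\qquad
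t(z,w)=\frac{(1-|z|^2)(1-|w|^2)}{|1-z\bar w|^2}.
\]
For $\Sigma=1$ we have $\tau=-t^2$. So \eqref{comparison} gives
\begin{equation}\label{tau-near}
|\tau|\le t^2+M\eps .
\end{equation}

The functions $u_z^0(\zeta)=\sqrt{1-|z|^2}/(1-\bar z\zeta)$ and $u_z^1=b_zu_z^0$ are
orthonormal in $H^2$. Pairing coefficientwise, we have
\begin{align*}
\langle F,u_z^0\rangle&=(1-|z|^2)^{1/2}F(z),\\
\langle F,u_z^1\rangle&=(1-|z|^2)^{1/2}\bigl((1-|z|^2)F'(z)-\bar zF(z)\bigr).
\end{align*}
Substituting $F=u_w^j$ and using $(1-|z|^2)|b_w'(z)|=1-|b_w(z)|^2=t$, we find
$|\langle u_w^j,u_z^i\rangle|^2\le t(z,w)$ for $i,j\in\{0,1\}$.

Consider the covariance matrix of the four variables $\langle f,u_z^i\rangle$,
$\langle f,u_w^j\rangle$. Its two diagonal $2\times2$ blocks lie between $1/2$ and $3/2$,
and its off-diagonal block is $R=[\langle\Sigma u_w^j,u_z^i\rangle]$. A linear change of
variables in \eqref{hammersley} shows that $\tau(z,w)$ is a function of this matrix alone.
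This function is smooth for $\|R\|\le1/4$ and vanishes at $R=0$. It is even in $R$, as one
sees by changing the sign of the last two variables. Hence $|\tau|\le M\|R\|^2$ for
$\|R\|\le1/4$. For $\|R\|>1/4$ the same bound follows from \eqref{tau-near}. Thus
\[
|\tau|\le M(t+e),\qquad
e(z,w)=\sum_{i,j}\bigl|\langle(\Sigma-1)u_w^j,u_z^i\rangle\bigr|^2 .
\]
Combining this with \eqref{tau-near} and $\min(\eps,t)\le\eps^{1/4}t^{3/4}$, we get
\begin{equation}\label{tau}
|\tau|\le t^2+M\eps^{1/4}t^{3/4}+Me .
\end{equation}

\subsection{Conclusion of the proof of Proposition \ref{close}}

Let $\alpha>1/2$. Expanding in a power series and applying Euler's transformation gives
\[
\int_\DD t(z,w)^\alpha\sqrt{1-|w|^2}\,d\mu(w)
=\frac{\sqrt{1-|z|^2}}{\alpha-\frac12}\;
{}_2F_1\bigl(\tfrac12,\tfrac12;\alpha+\tfrac12;|z|^2\bigr).
\]
The hypergeometric function is at most its value at $1$. By Gauss's formula and the Schur
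test, the operator with kernel $t^\alpha$ on $L_2(\mu)$ has norm at most
$\Gamma(\alpha-\frac12)^2/\Gamma(\alpha)^2$. This is $\pi/4$ for $\alpha=2$ and $\pi$ for
$\alpha=1$.

To treat $e$, consider the operators
$O_i=\int|\varphi(z)|\,\langle\,\cdot\,,u_z^i\rangle\,u_z^i\,d\mu(z)$ on $H^2$. The case
$\alpha=1$ gives $\|O_i\|_{HS}^2\le\pi\|\varphi\|_{L_2(\mu)}^2$. Hence
\begin{align*}
\iint|\varphi(z)\varphi(w)|\,e(z,w)\,d\mu(z)\,d\mu(w)
&=\sum_{i,j}\tr\bigl((\Sigma-1)O_j(\Sigma-1)O_i\bigr)\\
&\le4\pi\eps^2\|\varphi\|_{L_2(\mu)}^2 .
\end{align*}
The variance in \eqref{variance} equals
$\int\varphi^2\rho_1\,dA+\iint\varphi(z)\varphi(w)\tau(z,w)\,d\mu\,d\mu$. By \eqref{tau}
and \eqref{comparison}, it is at least
\[
\Bigl(1-\theta^2\bigl(\tfrac\pi4+M\eps^{1/4}\bigr)\Bigr)\int\varphi^2\rho_1\,dA .
\]
Since $1-\pi/4>1/5$, inequality \eqref{variance} holds for small $\eps$. \qed

\section{Proof of Theorem \ref{flip}}

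Let $R_N$ be the self-adjoint contraction of $H^2$ with $R_Nz^n=z^{N-n}$ for $n\le N$ and
$R_Nz^n=0$ for $n>N$. With $N_l=8^l$ we have $\Sigma=1+\eps\sum_{l\ge1}2^{-l}R_{N_l}$,
whence $\|\Sigma-1\|\le\eps$.

\subsection{Only reflections are possible}

For $u,v\in\ZZ$ set
\[
A_l(F;u,v)=\frac{2^l}{N_l+1}\sum_{n=0}^{N_l}F_{n+u}\,\overline{F_{N_l-n+v}} .
\]
In $\E A_l(f;u,v)$, the identity part of $\Sigma$ contributes at most $4^{-l}$. If
$u+v=0$, the rest of $\Sigma$ contributes a number in $[0,\eps]$ that tends to $\eps$. If
$u+v\ne0$, it contributes at most $2^l$, and it contributes nothing unless $N_l+u+v$ is a
power of $8$, which forces $|u+v|\ge2^l$. Thus
\[
\E A_l(f;u,v)\to\eps\one_{u+v=0},\qquad |\E A_l(f;u,v)|\le2+|u|+|v|.
\]
The variance of a sesquilinear form in the coefficients of $f$ is at most $\|\Sigma\|^2$
times the squared Hilbert--Schmidt norm of its matrix. So
$\Var A_l(f;u,v)\le4\cdot2^{-l}$. It follows that $F=f$ almost surely satisfies
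\begin{equation}\label{test2}
\lim_{l\to\infty}\sum_{u,v\in\ZZ}\frac{|A_l(F;u,v)-\eps\one_{u+v=0}|}{(1+|u|+|v|)^4}=0 .
\end{equation}

Let $\mathscr G$ be the set constructed in Section \ref{sec-recon}. Suppose that
$F,G\in\mathscr G$ satisfy \eqref{test2} and have the same zeros in $C$. Then $G=bF$ with
$b$ rational and $|b|=1$ on $\TT$. Write \eqref{two-ways} with $(n+k,\,N_l-n)$ in place of
$(n,m)$ and sum over $0\le n\le N_l$:
\[
\sum_j\beta_jA_l(F;k-j,0)=\sum_j\beta_jA_l(G;k,j).
\]
Letting $l\to\infty$, we get $\beta_k=\beta_{-k}$ for all $k$, that is, $b(1/z)=b(z)$.
Since also $b(1/\bar z)=1/\overline{b(z)}$, we have $b(\bar z)=1/\overline{b(z)}$. So the
orders of $b$ at $q$ and $\bar q$ are opposite, and $F$ and $G$ have the same number of
zeros in every set $\{q,\bar q\}$.

The first two correlation measures of $\Prob$ are absolutely continuous. So almost surely
there are no real zeros and no conjugate pairs of zeros. Hence almost every conditional
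measure is concentrated on a set of $2^m$ configurations of the stated form.

\subsection{Equivalence of the Palm measures $\Prob^q$ and $\Prob^{\bar q}$}

The Cameron--Martin space of $f$ is $H^2$ with the quadratic form
$\langle\Sigma^{-1}F,F\rangle$. Conditioning on $f(q)=0$ replaces it by its subspace
$b_qH^2$. Under this conditioning, therefore, the coefficients of $f/b_q$ have the centred
Gaussian law with covariance matrix $\Omega_q^{-1}$, where
\[
\Omega_q=T_{b_q}^*\Sigma^{-1}T_{b_q}
\]
is bounded and invertible. By \eqref{kac-rice}, $\Prob^q$ is equivalent to the law of the
zeros of this Gaussian function.

By the Feldman--H\'ajek theorem \cite[Section 6.4]{Bog}, two centred circular Gaussian
sequences with bounded invertible covariance matrices have equivalent laws if the
difference of these matrices is Hilbert--Schmidt. Write $\equiv$ for equality modulo
Hilbert--Schmidt operators. It suffices to prove $\Omega_q\equiv\Omega_{\bar q}$.

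Let $S$ be multiplication by $z$. Then $U=S+S^*$ is the adjacency matrix of the half-line
$\{0,1,2,\dots\}$. After the edge between $N$ and $N+1$ is removed, it commutes with $R_N$.
Hence $\|UR_N-R_NU\|_{HS}\le2\sqrt2$ for all $N$. So $U\Sigma\equiv\Sigma U$, and
$U\Sigma^{-1}\equiv\Sigma^{-1}U$.

The spectrum of $U$ is $[-2,2]$, and $1+q^2-qx\ne0$ for $x\in[-2,2]$. Thus
\[
W=(1+q^2-qU)(1+\bar q^2-\bar qU)^{-1}
\]
is a unitary operator, and $W^*\Sigma^{-1}W\equiv\Sigma^{-1}$. Modulo Hilbert--Schmidt
operators, $S$ is unitary and $1+q^2-qU\equiv S^*(S-q)(1-qS)$. Since
$T_{b_q}=(S-q)(1-\bar qS)^{-1}$, it follows that $T_{b_q}\equiv WT_{b_{\bar q}}$. Therefore
\[
\Omega_q\equiv T_{b_{\bar q}}^*W^*\Sigma^{-1}W\,T_{b_{\bar q}}\equiv\Omega_{\bar q},
\]
and $\Prob^q$ is equivalent to $\Prob^{\bar q}$.

\subsection{Conclusion of the proof of Theorem \ref{flip}}

Let $\mathscr N$ be a Borel set of configurations with $\Prob(\mathscr N)=0$. By the
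definition of Palm measures and the positivity of $\rho_1$, for almost every $q$ we have
$\Prob^{\bar q}\{X:X\cup\{\bar q\}\in\mathscr N\}=0$. The same then holds with $\Prob^q$ in
place of $\Prob^{\bar q}$. Integrating against $\rho_1(q)\,dA(q)$, we get
\[
\int\sum_{x\in X}\one_{\mathscr N}\bigl((X\setminus\{x\})\cup\{\bar x\}\bigr)\,d\Prob(X)=0 .
\]
So the configurations that can be moved into $\mathscr N$ by reflecting one particle form a
null set. By induction, the same is true for reflections of finitely many particles.

Now take for $\mathscr N$ the set of those $X$ for which $X\cap B$ is not an atom of
$\Prob(\,\cdot\,|C;X\cap C)$. This set is null, because almost every conditional measure
is concentrated on a finite set. Reflecting particles of $X\cap B$ does not change
$X\cap C$. Hence, almost surely, all $2^m$ configurations so obtained are atoms of the
conditional measure. \qed

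\begin{thebibliography}{99}

\bibitem{Abreu} L.~D. Abreu, Rigidity of the Peres--Vir\'ag class, arXiv:2611.03118.

\bibitem{Bog} V.~I. Bogachev, Gaussian Measures, Amer. Math. Soc., 1998.

\bibitem{Buf} A.~I. Bufetov, The conditional measures for the determinantal point process
with the Bergman kernel, arXiv:2112.15557.

\bibitem{BQ} A.~I. Bufetov, Y. Qiu, Determinantal point processes associated with Hilbert
spaces of holomorphic functions, Commun. Math. Phys. 351 (2017), 1--44.

\bibitem{BQS} A.~I. Bufetov, Y. Qiu, A. Shamov, Kernels of conditional determinantal
measures and the Lyons--Peres completeness conjecture, J. Eur. Math. Soc. 23 (2021),
1477--1519.

\bibitem{GK} S. Ghosh, M. Krishnapur, Rigidity hierarchy in random point fields: random
polynomials and determinantal processes, arXiv:1510.08814.

\bibitem{GP} S. Ghosh, Y. Peres, Rigidity and tolerance in point processes: Gaussian zeros
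and Ginibre eigenvalues, Duke Math. J. 166 (2017), 1789--1858.

\bibitem{HS} A.~E. Holroyd, T. Soo, Insertion and deletion tolerance of point processes,
Electron. J. Probab. 18 (2013), 1--24.

\bibitem{HKPV} J.~B. Hough, M. Krishnapur, Y. Peres, B. Vir\'ag, Zeros of Gaussian
Analytic Functions and Determinantal Point Processes, Amer. Math. Soc., 2009.

\bibitem{Kak} S. Kakutani, On equivalence of infinite product measures, Ann. of Math. 49
(1948), 214--224.

\bibitem{KN} A. Kiro, A. Nishry, Rigidity for zero sets of Gaussian entire functions,
arXiv:1811.10053.

\bibitem{KL} M.~A. Klatt, G. Last, On strongly rigid hyperfluctuating random measures,
J. Appl. Probab. 59 (2022), 948--961.

\bibitem{PS} Y. Peres, A. Sly, Rigidity and tolerance for perturbed lattices,
arXiv:1409.4490.

\bibitem{PV} Y. Peres, B. Vir\'ag, Zeros of the i.i.d.\ Gaussian power series: a
conformally invariant determinantal process, Acta Math. 194 (2005), 1--35. Statements are
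numbered as in arXiv:math/0310297.

\bibitem{SG} E. Serpedin, G.~B. Giannakis, Blind channel identification and equalization
with modulation-induced cyclostationarity, IEEE Trans. Signal Process. 46 (1998),
1930--1944.

\end{thebibliography}
\end{document}
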